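# Capacitated power dominating set problem: how large must forbidden propagation sets be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing measurement devices with few channels in a power network leads to the capacitated power dominating set problem. Its best-performing integer programs exclude exponentially many forbidden propagation sets (FPSs), yet in practice almost none is needed beyond those of size two. We ask how far the optimum can drop when only the FPSs of size at most $\ell$ are kept. For positive capacity and a planar network with $z$ zero-injection vertices, each of degree at most three, it drops by at most $z/(\ell+1)$, and this is best possible. The behavior changes at degree four: the worst case over planar networks is $z(\log \ell)^{1+o(1)}/\ell$. For arbitrary networks, we determine the worst case up to a doubly logarithmic factor. We also characterize, by forbidden induced subgraphs, the graphs whose minimal FPSs all have size two. Finally, on almost all cubic graphs with $n$ vertices, $n^{O(\log\log n)}$ FPS constraints certify 99% of the optimum, whereas $2^{\Omega(n)}$ fort constraints are needed to certify 1% of it.

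## 1 Introduction

Electric power networks are monitored by phasor measurement units (PMUs). A PMU observes its own bus and adjacent ones, and Kirchhoff's laws then propagate this information through the zero-injection buses. Minimizing the number of PMUs is the power dominating set problem (Haynes et al., 2002; Brueni and Heath, 2005). In the *capacitated power dominating set* problem (CPDS), each PMU observes at most $k$ neighbors.

Without capacities, the leading exact methods generate constraints from obstructions called *forts* (Bozeman et al., 2019; Bläsius and Göttlicher, 2024). For CPDS, Lucci, Delle Donne and Escalante (2026) obtain much better results with *forbidden propagation sets* (FPSs), which are sets of propagations that wait for one another cyclically. Their best model starts with the constraints for cycles of length two. On their benchmarks it then adds 17 constraints on average, against 22,096 for the fort model.

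This raises a question that, to our knowledge, has not been studied: **how much of the optimum is lost if all FPSs of size greater than $\ell$ are ignored?** Table 1 gives our answer, where $z$ is the number of zero-injection vertices.

| Networks | The loss is at most | The loss can be |
|---|---|---|
| Planar, zero-injection vertices of degree at most 3 | $\frac{z}{\ell+1}$, for $k\ge1$ | $\frac{z}{\ell+1}$, for $k\ge2$ |
| Planar | $O\left(\frac z\ell\log\ell\,\log\log\ell\right)$ | $\Omega\left(\frac z\ell\cdot\frac{\log\ell}{\log\log\ell}\right)$, for $k\ge 2$ and maximum degree 4 |
| Arbitrary | $O\left(\frac z\ell\log\frac z\ell\,\log\log\frac z\ell\right)$ | $\Omega\left(\min\{z,\frac z\ell\log\frac z\ell\}\right)$, for maximum degree 3 |

*Table 1: Worst-case loss when only the FPSs of size at most $\ell$ are kept.*

The upper bounds use classical results on feedback sets. The theorem of Lucchesi and Younger (1978) gives small feedback sets in planar digraphs without short cycles; see Dreyer et al. (2026) for recent refinements, and Sun (2023) for bounded genus. Seymour (1995) treats arbitrary digraphs. However, the precedence digraph of a planar network need not be planar. We show that planarity can be recovered at degree three, while at degree four its failure costs an almost logarithmic factor.

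On the structural side, the closest earlier notion is the *chain twist* of Cameron et al. (2024), a cyclic obstruction to zero forcing. In the related setting of uniquely restricted matchings, the shortest obstructions suffice on interval graphs (Golumbic et al., 2001). The class that we obtain contains the strongly chordal graphs (Farber, 1983); related extensions of those graphs are studied by McKee (2017). Concerning forts, exponential lower bounds on their number are known (Smith and Hicks, 2020; Becker et al., 2024; Abiad and Ghasemi Nezhad, 2026). Such counts do not determine how many forts a solver needs. For instance, a path has exponentially many minimal forts, and any one of them certifies the optimum.

Section 2 fixes the notation. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats FPSs of size two, Section 6 compares FPSs with forts, and Section 7 lists what remains open. Our contributions are the following.

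- We determine the worst-case loss exactly for planar networks of degree three, and up to doubly logarithmic factors for planar and for arbitrary networks.
- We characterize the graphs on which the constraints of size two are the complete list of FPS constraints.
- We prove that fort generation can need exponentially many constraints where FPS generation needs few. On trees, this happens only in the presence of capacities.

## 2 Capacitated power dominating set problem

We follow the terminology of Lucci et al. (2026). Networks are finite simple graphs, cycles of digraphs are directed and simple, and logarithms are binary. An instance consists of a graph $G=(V,E)$, a set $V_P\subseteq V$ of zero-injection vertices, and an integer $k\ge0$. We write $n=|V|$ and $z=|V_P|$.

A *$k$-capacitated function* $\rho$ assigns to each vertex $u$ of a set $S_\rho\subseteq V$ a set $\rho(u)$ of at most $k$ neighbors. The PMU at $u$ *dominates* $u$ and the vertices of $\rho(u)$. Dominated vertices are monitored, and the following rule is then applied as long as possible.

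**Propagation rule (PR).** If $u\in V_P$, $v\in N(u)$, and all vertices of $N[u]\setminus\{v\}$ are monitored, then $v$ becomes monitored.

We call $\rho$ *feasible* if every vertex ends up monitored. The optimum $\gamma$ of CPDS is the minimum of $|S_\rho|$ over feasible functions.

A *fort* is a nonempty set $F\subseteq V$ such that no vertex of $V_P\setminus F$ has exactly one neighbor in $F$.

**Remark 1.** A function $\rho$ is feasible if and only if every fort contains a dominated vertex. Indeed, (PR) cannot produce the first monitored vertex of a fort, and the vertices left unmonitored at the end, if any, form a fort.

### 2.1 Propagations and truncated formulations

A *propagation* is a pair $(u,v)$ with *source* $u\in V_P$ and *target* $v\in N(u)$. It *imposes* the arcs $(w,v)$ for $w\in N[u]\setminus\{v\}$. For a set $R$ of propagations, the *precedence digraph* $D_R$ has vertex set $V$ and all arcs imposed by $R$. The set $R$ is an FPS if $D_R$ has a cycle.

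**Remark 2.** The vertices of a cycle of $D_R$ are distinct targets of $R$. Choosing an imposing propagation for each of its arcs gives an FPS. Hence $R$ contains an FPS of size at most $\ell$ if and only if $D_R$ has a cycle of length at most $\ell$.

The formulation FPS-IP of Lucci et al. uses binary variables to select a $k$-capacitated function $\rho$ and a set $R$ of propagations, with incidence vector $y$. It minimizes $|S_\rho|$, requires every vertex to be dominated or a target of $R$, and includes the constraints
$$\sum_{p\in F}y_p\le |F|-1\qquad\text{for every minimal FPS } F. \tag{1}$$
Its optimum is $\gamma$.

**Definition 1.** For $\ell\ge2$, let $\gamma_\ell$ be the integer optimum of FPS-IP when (1) is kept only for $|F|\le\ell$. The *loss* is $\gamma-\gamma_\ell$.

**Definition 2.** A pair $(\rho,R)$ is an *$\ell$-solution* if $R$ consists of exactly one propagation into each undominated vertex, and every cycle of $D_R$ has length greater than $\ell$.

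By Remark 2, and since superfluous propagations can be discarded, $\gamma_\ell$ is the minimum of $|S_\rho|$ over $\ell$-solutions.

**Remark 3.** Two propagations with the same source impose a 2-cycle, and so do $(u,v)$ and $(v,u)$. An $\ell$-solution contains no such pair. In particular $|R|\le z$, and therefore $\gamma_\ell\ge(n-z)/(k+1)$.

Lucci et al. also use stronger *extended* constraints, which allow at most $|C|-1$ of the propagations that impose an arc of a cycle $C$. Every $\ell$-solution satisfies them for $|C|\le\ell$, because each arc of $C$ is imposed at most once and some arc is not imposed. Thus truncating the extended formulation gives the same value $\gamma_\ell$.

## 3 Upper bounds on the loss

We bound the loss by turning an $\ell$-solution into a feasible function.

**Lemma 1.** *If $(\rho,R)$ is an $\ell$-solution and $X\subseteq V$ meets every cycle of $D_R$, then $\gamma\le|S_\rho|+|X|$.*

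*Proof.* Add a PMU at each vertex of $X\setminus S_\rho$. Suppose that some vertex stays unmonitored, and let $v$ be the first one in a topological order of $D_R-X$. There is a propagation $(u,v)\in R$. Every vertex of $N[u]\setminus\{v\}$ belongs to $X$ or precedes $v$, so it is monitored. Then (PR) monitors $v$, a contradiction. ∎

Put $\lambda(x)=\log(x+4)\log\log(x+4)$. We use three published results.

- **(LY)** In a planar directed multigraph, the minimum number of arcs meeting all cycles equals the maximum number of arc-disjoint cycles (Lucchesi and Younger, 1978).
- **(LT)** For $r\ge1$, one can delete $O(t/\sqrt r)$ vertices from a planar graph on $t$ vertices so that each remaining component has at most $r$ vertices (Lipton and Tarjan, 1980).
- **(S)** If every fractional cycle packing of a digraph, with unit vertex capacities, has value at most $x$, then $O(x\lambda(x))$ vertices meet all cycles (Seymour, 1995). For a digraph on $t$ vertices whose cycles are longer than $\ell$, this applies with $x=t/\ell$.

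### 3.1 Arbitrary and planar networks

**Proposition 1.** *Every instance satisfies $\gamma-\gamma_\ell=O\big(\frac z\ell\lambda(\frac z\ell)\big)$. If $G$ is planar, then $\gamma-\gamma_\ell=O\big(\frac z\ell\lambda(\ell)\big)$. The implied constants are absolute.*

*Proof.* Let $(\rho,R)$ be an optimal $\ell$-solution. All cycles of $D_R$ lie among its at most $z$ targets. The first bound follows from (S) and Lemma 1.

Now let $G$ be planar, and let $G'$ be the subgraph induced by the sources and targets of $R$. It has at most $2z$ vertices. By (LT), there is a set $Y$ of size $O(z/\ell)$ such that the components of $G'-Y$ have at most $\ell^2$ vertices. Let $X_0$ consist of the targets of those propagations of $R$ that have an end in $Y$. Then $|X_0|\le2|Y|$.

Consider an arc $(w,v)$ on a cycle of $D_R-X_0$, imposed by $(u,v)\in R$. The vertices $u,v,w$ belong to $G'-Y$, and $u\in N[w]\cap N(v)$. Hence each such cycle lies in a single component $K$ of $G'-Y$. By (S), the cycles of $D_R[K]$ are met by $O(\frac{|K|}{\ell}\lambda(\ell))$ vertices. Sum over the components, add $X_0$, and apply Lemma 1. ∎

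### 3.2 Planar networks of degree three

When the zero-injection vertices have small degree, $D_R$ can be replaced by a planar digraph.

**Proposition 2.** *Let $G$ be planar and let every vertex of $V_P$ have degree at most three. If $k\ge1$, then*
$$\gamma-\gamma_\ell\le \frac{z}{\ell+1}.$$
*If $k=0$, the loss is at most twice this amount.*

*Proof.* Let $(\rho,R)$ be an optimal $\ell$-solution. Call a vertex *inner* if it is both a source and a target of $R$. Call an edge *idle* if it carries no propagation of $R$, and a *rung* if it is idle and both ends are inner. By Remark 3, an inner vertex is incident with two edges that are not idle, and hence with at most one idle edge. In particular, the rungs form a matching.

Define a digraph $Q$ with a node $v^{\rm in}$ for each target $v$, a node $u^{\rm out}$ for each source $u$, and the following arcs:

- a *light* arc $(u^{\rm out},v^{\rm in})$ for each $(u,v)\in R$;
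- a *heavy* arc $(w^{\rm in},u^{\rm out})$ whenever $w$ is a target, $u$ is a source, and either $w=u$ or $wu$ is idle.

For each rung, identify the four nodes of its ends and delete the resulting loops. No heavy arc is incident with a merged node.

We first check that $Q$ is planar. Every edge of $G$ other than a rung gives at most one arc. So the underlying multigraph of $Q$ arises from a subgraph of $G$ by contracting the rungs and splitting each remaining inner vertex into two adjacent nodes. At such a vertex, two or three edges are distributed between the two nodes, and each node receives at least one. One node therefore receives exactly one edge, and the split is a subdivision of that edge.

Next, consider a cycle of $Q$. It has no two consecutive heavy arcs. Let $(u_1,v_1),\dots,(u_r,v_r)$ be the propagations of its light arcs, in cyclic order. For each $i$, either $v_i=u_{i+1}$ or $v_iu_{i+1}$ is idle. In both cases $v_i\in N[u_{i+1}]\setminus\{v_{i+1}\}$. Thus $v_1,\dots,v_r$ is a cycle of $D_R$, and $r\ge\ell+1$.

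Replace each heavy arc by $z+1$ parallel copies. There are at most $z$ light arcs, so there are at most $z/(\ell+1)$ arc-disjoint cycles. By (LY), a minimum set $T$ of arcs meeting all cycles has size at most $z/(\ell+1)$. It cannot contain all copies of a heavy arc, so by minimality it contains none. We may therefore regard $T$ as a subset of $R$.

For each $(u,v)\in T$, add a PMU at $v$ that dominates $u$. These targets are distinct and lie outside $S_\rho$. If $k=0$, add PMUs at both $u$ and $v$ instead.

Suppose that the resulting function is not feasible. Choose an unmonitored vertex $v$ for which $v^{\rm in}$ is earliest in a topological order of $Q-T$. Its propagation $(u,v)$ lies in $R\setminus T$. Let $w\in N[u]\setminus\{v\}$. If $w$ is not a target, it is dominated. If $w$ is a target, one of the following cases applies.

- If $w=u$ or $wu$ is idle, then $w^{\rm in}$ equals or precedes $u^{\rm out}$, which precedes $v^{\rm in}$.
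- If $(w,u)\in T$, then $w$ is dominated.
- If $(w,u)\in R\setminus T$, then $Q-T$ has a path from $w^{\rm in}$ to $v^{\rm in}$ through $w^{\rm out}$, $u^{\rm in}$ and $u^{\rm out}$.

In each case $w$ is monitored. Hence (PR) monitors $v$, a contradiction. ∎

For example, if in addition $z\le n/2$ and $k\ge 1$, Remark 3 gives $\gamma\le\big(1+\frac{k+1}{\ell+1}\big)\gamma_\ell$, whatever the size of the network.

## 4 Lower bounds on the loss

To *anchor* a vertex $u$, attach a new path $u,a,b$ with $a,b\notin V_P$. The vertex $b$ is not the target of any propagation, so every feasible function has a PMU in $\{a,b\}$. When $k\ge2$, a PMU at $a$ can dominate $u$, $a$ and $b$.

**Proposition 3.** *For all $k,\ell\ge2$, the bound $z/(\ell+1)$ is attained by a planar graph of maximum degree three.*

*Proof.* Take a cycle $u_0,x_0,u_1,x_1,\dots,u_\ell,x_\ell$, let $V_P=\{u_0,\dots,u_\ell\}$, and anchor every $u_i$. One PMU per anchor and the propagations $(u_i,x_i)$ form an $\ell$-solution, so $\gamma_\ell\le\ell+1$. No PMU in an anchor dominates a vertex of the fort $\{x_0,\dots,x_\ell\}$, so $\gamma\ge\ell+2$. ∎

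Larger connected examples, here and in Proposition 4, are obtained by chaining copies with edges between the vertices $a$ of their anchors.

### 4.1 Planar networks of degree four

A zero-injection vertex of degree four can act as a crossing of two lines of propagations. One line passes freely, while the other must wait for it. We therefore need a digraph with long cycles and no small feedback set, drawn so that these additional precedences create no short cycle. We use a familiar digraph, the lexicographic power of a directed cycle, and give a drawing with this property.

Fix $g\ge3$. The *nodes* are the $h=g^g$ words of length $g$ over $\{0,\dots,g-1\}$. For a word $W$, let $[W]$ be the set of nodes with prefix $W$. If $W$ is nonempty, let $W^-$ be obtained by decreasing its last letter by one modulo $g$. For each nonempty word $W$ of length at most $g$, the digraph $H$ has an arc from every node of $[W^-]$ to every node of $[W]$. We call $W$ the *label* of these arcs.

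**Lemma 2.** *Every cycle of $H$ has length at least $g$, and every set meeting all cycles has at least $h/2$ nodes.*

*Proof.* Consider the first position at which the nodes of a cycle do not all agree. Along each arc, the letter in that position stays fixed or increases by one modulo $g$. So the cycle has at least $g$ arcs.

For every word $U$ shorter than $g$, an acyclic set of nodes misses one of $[U0],\dots,[U(g-1)]$. Hence it has at most $(g-1)^g\le h/2$ nodes. ∎

We draw $H$ along a vertical line, the *spine*. Each node $U$ is a point $I(U)$ of the spine. For a shorter word $U$, possibly empty, $I(U)$ is a segment containing the pairwise disjoint sets
$$P(U0),\ I(U0),\ P(U1),\ I(U1),\ \dots,\ P(U(g-1)),\ I(U(g-1))$$
in this order. Here $P(W)$ is a short segment, the *port* of $W$.

An arc $(u,v)$ with label $W$ receives its own point of $P(W)$. It is drawn as a semicircle in the right half-plane from $u$ to that point, followed by a semicircle in the left half-plane from that point to $v$. We choose the points so that no three semicircles meet off the spine. Two semicircles on the same side cross exactly when their ends interlace.

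At each crossing we declare one curve to be *upper* and the other *lower*. On the right, the curve with the longer label is upper. On the left, the curve with the shorter label is upper. Ties are broken by a fixed linear order of the arcs. A *route* follows the curves forward and may, at any crossing, drop from the upper curve to the lower one.

**Lemma 3.** *If a route goes from a node $u$ to a node $v$ and meets no node in between, then $(u,v)$ is an arc of $H$. Every closed route visits at least $g$ distinct nodes.*

*Proof.* A right semicircle with label $Ua$ has both ends in $I(U)$. For fixed $U$, right semicircles with different last letters $a$ do not cross. Indeed, for $a\ge1$ their ends lie in the consecutive sets $I(U(a-1))$ and $P(Ua)$, and those with $a=0$ enclose all the others.

Suppose that a route drops, on the right, from label $W'=U'a'$ to a different label $W=Ua$. Then $|U'|\ge|U|$, the segments $I(U')$ and $I(U)$ meet, and $U'\ne U$. So $U$ is a proper prefix of $U'$. The lower semicircle has an end in $I(U')$. This is not its end in $P(W)$, since $I(U')$ meets only ports of words longer than $U'$. It is therefore a node of $[W^-]\cap[U']$. Hence $W^-$ is a prefix of $U'$, and $[W'^-]\subseteq[W^-]$.

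Consequently, a route leaving $u$ satisfies $u\in[W^-]$ for its current label $W$ as long as it stays on the right. In particular, this holds for the port $P(W)$ through which it passes to the left.

A left semicircle with label $W$ has its ends in the consecutive sets $P(W)$ and $I(W)$. Two left semicircles can therefore cross only if one label is a prefix of the other. So a drop on the left keeps or extends the label, and the route ends at a node $v\in[W]$. Thus $(u,v)$ is an arc of $H$.

Within a half-plane, drops descend in a linear order of the semicircles. Hence a closed route must reach the spine, and then a node. Its nodes form a closed walk of $H$, and Lemma 2 applies. ∎

We now turn the drawing into a network. The doubled paths below make propagation one-way, in the spirit of the implication gadgets of Bläsius and Göttlicher (2024).

**Proposition 4.** *For every $k\ge2$ and every sufficiently large $\ell$, there is a planar instance of maximum degree four with*
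$$\gamma-\gamma_\ell=\Omega\Big(\frac z\ell\cdot\frac{\log\ell}{\log\log\ell}\Big).$$

*Proof.* Let $g$ be the largest integer with $g^{4g}\le\ell$, so that $g=\Theta(\log\ell/\log\log\ell)$. Put $L=\lfloor\ell/g\rfloor+1$.

*The network.* We build an oriented bipartite graph $J$ of maximum degree three, whose two classes are called *gates* and *cells*. For each node $u$ of $H$, it contains:

1. a *delay line*, which is a directed path with $L$ gates and $L$ cells, starting at a gate;
2. an *in-tree*, directed toward the first gate of the delay line and branching only at gates, whose leaves are gates $t_{wu}$, one for each arc $(w,u)$ of $H$;
3. an *out-tree*, directed away from the last cell of the delay line and branching only at cells, whose leaves are cells $x_{uv}$, one for each arc $(u,v)$ of $H$;
4. for each arc $(u,v)$, two internally disjoint directed paths of length three from $x_{uv}$ to $t_{uv}$.

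The cells in these four parts *belong to* $u$. Every gate has exactly one out-neighbor, and every cell has exactly one in-neighbor.

Draw the delay line and the trees of $u$ in a small disk around $u$, except that the branch leading to $x_{uv}$ follows the curve of $(u,v)$ into the disk of $v$. The two paths of item 4 are drawn in that disk. Curves enter each disk from the left and leave it on the right, so no crossings are needed inside the disks.

Choose the lengths of the branches so that each crossing holds a cell of the upper curve and a gate of the lower curve, with no two of these vertices adjacent. At every crossing, merge the cell and the gate into one vertex, which counts as both. Finally, anchor each unmerged gate, and let $V_P$ be the set of all gates.

The resulting graph $G$ is planar and has maximum degree four. There are at most $h^2$ curves and $h^4$ crossings, so the construction needs $z=O(hL+h^4)$ gates. Since $h^4\le\ell$ and $g\le h$, we have $z=O(h\ell/g)$. Let $\alpha$ be the number of anchors.

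*Upper bound on $\gamma_\ell$.* With one PMU per anchor, we dominate exactly the vertices that are not cells. Let $R$ consist of the arcs of $J$ from gates to cells. It contains exactly one propagation into each cell.

Consider an arc $(w,v)$ of $D_R$ between two cells, imposed by $(t,v)$. Either $w$ is an in-neighbor of the gate $t$ in $J$, or $w=t$ is a merged vertex. The second case is a drop from an upper curve to a lower one. As $J$ has no directed cycle within a disk, every cycle of $D_R$ traces a closed route. By Lemma 3, it runs through at least $g$ delay lines, so its length is at least $gL>\ell$. Hence $\gamma_\ell\le\alpha$.

*Lower bound on $\gamma$.* For a cycle $C$ of $H$, let $F_C$ consist of:

- for each node $u$ of $C$, all cells that belong to $u$ and lie outside its in-tree;
- for each arc $(u,v)$ of $C$, the cells on the path from $t_{uv}$ to the root of the in-tree of $v$.

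We claim that $F_C$ is a fort. A gate outside the in-trees has two neighbors in $J$, and either both or neither lie in $F_C$. A leaf $t_{uv}$ has both in-neighbors in $F_C$ if $u$ lies on $C$, and no neighbor in $F_C$ otherwise. Any other gate of an in-tree has two neighbors in $F_C$ if it lies on a selected path, and none otherwise. Merging and anchoring give a gate no new neighbor that is a cell. This proves the claim.

Take an optimal feasible function. At least $\alpha$ of its PMUs lie in anchors, and these dominate no cell. So at most $5(\gamma-\alpha)$ cells are dominated. By Remark 1 and the claim, the nodes to which these cells belong meet every cycle of $H$. Lemma 2 gives $5(\gamma-\alpha)\ge h/2$. Therefore
$$\gamma-\gamma_\ell\ge h/10=\Omega(zg/\ell).\qquad∎$$

### 4.2 Arbitrary networks

The next lemma is the standard argument relating zero forcing to pathwidth; see Barioli et al. (2013).

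**Lemma 4.** *If $G$ has maximum degree at most three, there are sets $M_0\subset M_1\subset\dots\subset M_r=V$, growing by one vertex at a time, such that $|M_0|\le4\gamma$ and at most $12\gamma$ edges leave each $M_i$.*

*Proof.* Start from the vertices dominated by an optimal function, and apply (PR) to one new vertex at a time. After each application, the source has no unmonitored neighbor. So the number of monitored vertices with an unmonitored neighbor never increases, and it is initially at most $4\gamma$. ∎

As in the lower bound accompanying (S), we use expanders of large girth. There is a constant $c>0$ such that, for infinitely many even $h$, some connected cubic Cayley graph $X_h$ on $h$ vertices has girth $\Theta(\log h)$ and at least $ch$ edges across every bisection (Morgenstern, 1994).

**Proposition 5.** *For every such $h$, every $\ell\ge2$ and every $k\ge0$, there is an instance of maximum degree three with $V_P=V$ such that*
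$$z=\Theta\big(h(1+\ell/\log h)\big),\qquad\gamma_\ell=0,\qquad\gamma=\Omega(h).$$
*In particular, its loss is $\Omega(\min\{z,\frac z\ell\log\frac z\ell\})$.*

*Proof.* Let $g$ be the girth of $X_h$ and put $L=\lfloor4\ell/g\rfloor+1$. A connected vertex-transitive graph of even order has a perfect matching. Obtain $G$ by replacing every edge of $X_h$ outside such a matching by a path of length $L$. Then $z=hL$. At least half of the edges of each cycle are replaced, so $G$ has girth at least $gL/2>2\ell$.

The new paths form a 2-factor of $G$. Let $R$ be a cyclic orientation of it, and consider a cycle of $D_R$ of length $r$. Replace each of its arcs $(w,v)$, imposed by $(u,v)$, by the walk $w,u,v$, or by $u,v$ if $w=u$. This gives a closed walk of $G$ of length at most $2r$.

Fix one of these propagations $(u,v)$. The walk never steps from $v$ to $u$, since that would require $(v,u)\in R$ or a second propagation with source $u$. Hence the walk contains a cycle of $G$, and $r>\ell$. So $R$, with no PMUs, is an $\ell$-solution.

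If $4\gamma<h/2$, one of the sets in Lemma 4 contains exactly $h/2$ vertices of $X_h$, and then $12\gamma\ge ch$. In either case $\gamma=\Omega(h)$. ∎

## 5 Forbidden propagation sets of size two

We now determine when all constraints (1) have $|F|=2$, so that no separation is needed. A minimal FPS for some $V_P$ is also one for $V_P=V$, so we take $V_P=V$ in this section. The following notion is a chain twist in the sense of Cameron et al. (2024), with a condition on chords that expresses minimality.

**Definition 3.** An *obstruction* is a cycle of $G$ with at least five vertices, labeled $\mathsf s$ (source), $\mathsf i$ (inner) or $\mathsf t$ (target), such that:

1. read in one direction, the labels form a concatenation of blocks $\mathsf{st}$ and $\mathsf{sit}$;
2. every chord joins two vertices labeled $\mathsf s$ or two vertices labeled $\mathsf t$.

**Lemma 5.** *There is a minimal FPS of size at least three if and only if $G$ has an obstruction.*

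*Proof.* Given an obstruction, let $F$ consist of its forward arcs leaving the vertices labeled $\mathsf s$ or $\mathsf i$. Then $|F|\ge3$. By condition 2, the only target that is an in-neighbor of a given target in $D_F$ is the previous target along the cycle. So $D_F$ has exactly one cycle, it passes through all targets, and $F$ is a minimal FPS.

Conversely, let $F$ be a minimal FPS of size $r\ge3$. By Remark 2, every cycle of $D_F$ has length $r$. Write $F=\{(u_j,v_j):j\in\mathbb Z_r\}$, where $v_1,\dots,v_r$ is such a cycle. Any further arc among these vertices would give a shorter cycle, so
$$N[u_j]\cap\{v_1,\dots,v_r\}=\{v_{j-1},v_j\}. \tag{2}$$
Hence the sources are distinct, and a source $u_j$ that is also a target equals $v_{j-1}$. The sequence $u_1,v_1,\dots,u_r,v_r$, with these repetitions written once, is a cycle of $G$. Label a vertex $\mathsf i$ if it is both a source and a target, and otherwise $\mathsf s$ or $\mathsf t$ according to its role.

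Two consecutive labels $\mathsf i$ would mean $u_{j-1}=v_{j-2}$ and $u_j=v_{j-1}$. Then $v_{j-2}\in N[u_j]$, contrary to (2). This gives condition 1, and $r\ge3$ then forces at least five vertices. By (2), every edge between a source and a target lies on the cycle, which gives condition 2. ∎

Let $\mathcal O$ be the family of graphs in Table 2. Each has a spanning obstruction, shown in the last column.

| Graph | Description | Obstruction |
|---|---|---|
| Long hole | $C_r$ with $r\ge5$ | any blocks, no chords |
| Sun | $C_{2r}$ with $r\ge3$, alternate vertices made a clique | $(\mathsf{st})^r$, all chords between labels $\mathsf s$ |
| House | $C_4$ and a vertex adjacent to exactly two consecutive vertices | $\mathsf{st\,sit}$, one chord |
| Paraglider | $C_4$ and a vertex adjacent to exactly three vertices | $\mathsf{st\,sit}$, both chords |
| Domino | $C_6$ with one long diagonal | $\mathsf{sit\,sit}$, one chord |
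| $K_{3,3}-e$ | $C_6$ with two long diagonals | $\mathsf{sit\,sit}$, both chords |
| Octahedron | $K_{2,2,2}$ | $(\mathsf{st})^3$, all six permitted chords |

*Table 2: The family $\mathcal O$.*

A graph is *$\mathcal O$-free* if it has no induced subgraph in $\mathcal O$. The next lemma describes the surroundings of an induced 4-cycle in such a graph. It is in the spirit of the decomposition of i-triangulated graphs by Gallai (1962).

**Lemma 6.** *Let $G$ be $\mathcal O$-free. Let $A$ and $B$ be the sides of a maximal induced complete bipartite subgraph with $|A|,|B|\ge2$, and let $K$ be the set of vertices adjacent to all of $A\cup B$. Then $K$ is a clique, and every component of $G-(A\cup B\cup K)$ has at most one neighbor in $A\cup B$.*

*Proof.* Two nonadjacent vertices of $K$ would give an octahedron.

Let $v\notin A\cup B\cup K$. Suppose that $v$ has neighbors $a\in A$ and $b\in B$. For any $a'\in A\setminus\{a\}$ and $b'\in B\setminus\{b\}$, the set $\{a,b,a',b',v\}$ induces a house or a paraglider unless $v$ is adjacent to both $a'$ and $b'$. So $v\in K$, a contradiction.

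Suppose next that $v$ has two neighbors in $A$, and hence none in $B$. By maximality, $v$ has a non-neighbor in $A$. These three vertices of $A$, two vertices of $B$, and $v$ induce $K_{3,3}-e$. By symmetry, $v$ has at most one neighbor in $A\cup B$.

Now suppose that a component has two neighbors in $A\cup B$. Take a shortest path with distinct ends in $A\cup B$ and nonempty interior in that component. Its interior is an induced path with at least two vertices, of which only the first and the last have neighbors in $A\cup B$. If the ends lie on the same side, a vertex of the other side completes a long hole. Otherwise the vertices of the path induce a long hole or a 4-cycle. In the last case, one more vertex from each of $A$ and $B$ completes a domino. ∎

**Proposition 6.** *Every minimal FPS of $G$ has size two, for every choice of $V_P$, if and only if $G$ is $\mathcal O$-free.*

*Proof.* By Lemma 5 and Table 2, it remains to show that an $\mathcal O$-free graph has no obstruction. Suppose otherwise. Choose an obstruction $Z$ with fewest vertices, and delete all vertices outside it. Then $G$ is Hamiltonian, and hence 2-connected.

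We first show that $K\neq\emptyset$ whenever Lemma 6 applies. Otherwise, 2-connectivity forces $V=A\cup B$, and $Z$ shows that $|A|=|B|\ge3$. A vertex labeled $\mathsf i$ has degree two, so there is none. The labels $\mathsf s$ and $\mathsf t$ then mark the two sides, and some chord violates condition 2. It follows that every vertex of an induced 4-cycle has degree at least three.

A vertex labeled $\mathsf i$ has exactly two neighbors, and they are nonadjacent. A shortest cycle through it would be a long hole or an induced 4-cycle, and both are impossible. So the labels $\mathsf s$ and $\mathsf t$ alternate, $|Z|\ge6$, and every vertex has exactly two neighbors with the opposite label.

In a chordal graph with no induced sun, every even cycle of length at least six has a chord joining vertices at odd distance along the cycle (Farber, 1983). Since $Z$ has no such chord, $G$ is not chordal, and so it has an induced 4-cycle. Take $A$, $B$ and $K$ as in Lemma 6, put $W=A\cup B\cup K$, and fix $q\in K$. By symmetry, assume that $q$ is labeled $\mathsf s$.

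We claim that all of $W$ is labeled $\mathsf s$. As $q$ is adjacent to the rest of $W$, at most two vertices of $W$ are labeled $\mathsf t$. The graph $G[W]$ has minimum degree at least three. So if there are such vertices, there are exactly two, they are adjacent, and both have degree three in $G[W]$. Calling them $x$ and $x'$, we must have $A=\{x,a\}$, $B=\{x',b\}$ and $K=\{q\}$. Then $Z$ contains the path $b,x,q,x',a$. The rest of $Z$ joins $a$ to $b$ through a component of $G-W$, contrary to Lemma 6. This proves the claim.

In particular, no two vertices of $W$ are consecutive on $Z$. Take distinct $a,a'\in A$, and follow $Z$ from $a$ in both directions until it first returns to $W$, at $q_1$ and $q_2$. These two vertices are distinct. By Lemma 6, they lie in $K$, and $a'$ has no neighbor in the interior of the path traversed. Close this path with $a'$, relabeled $\mathsf t$. The result is an obstruction with at least six vertices that avoids $B$, contradicting the choice of $Z$. ∎

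**Corollary 1.** *If $G$ is $\mathcal O$-free, then $\gamma_2=\gamma$ for all $V_P$ and $k$. This includes forests, block graphs, interval graphs and complete bipartite graphs.*

## 6 Comparison with the fort formulation

We first express Proposition 1 in terms of the number of constraints.

**Corollary 2.** *Fix $\Delta\ge2$ and $\varepsilon>0$. On every instance of maximum degree at most $\Delta$, some $n^{O(\log\log n)}$ constraints (1) give an optimum of at least $\gamma-\varepsilon z$. If $G$ is planar, $O(n)$ constraints suffice.*

*Proof.* A minimal FPS of size $r$ can be listed by following its cycle backward from a target. Each source has at most $\Delta$ choices, and so does each further target. Hence there are at most $\sum_{r\le\ell}n\Delta^{2r-1}\le n\Delta^{2\ell}$ minimal FPSs of size at most $\ell$. By Proposition 1, it suffices to take $\ell=O(\lambda(n)/\varepsilon)$ in general, and $\ell$ depending only on $\varepsilon$ in the planar case. ∎

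The fort formulation expresses Remark 1 directly. Define the *value* of a family of forts as the minimum of $|S_\rho|$ over the $k$-capacitated functions that dominate a vertex in each member. This is the best lower bound that a solver can derive from those forts, however they were generated. Corollary 2 has no analogue for it.

**Proposition 7.** *Let $G$ be a uniformly random cubic graph on $n$ vertices, with $V_P=V$. With probability tending to one, the following hold for every $k$: $\gamma=\Omega(n)$, and every family of $m\ge2$ forts has value $O(\log m)$.*

*Proof.* There is a constant $\eta>0$ such that, with probability tending to one, at least $\frac34|X|$ edges leave every set $X$ of at most $\eta n$ vertices (Hoory et al., 2006, Section 4.6). Either $4\gamma\ge\lfloor\eta n\rfloor$, or one of the sets of Lemma 4 has size $\lfloor\eta n\rfloor$. In both cases $\gamma=\Omega(n)$.

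Let $F$ be a fort, and let $b\le3|F|$ be the number of edges leaving it. Its closed neighborhood $X$ has at most $|F|+b/2$ vertices and spans at least $(3|F|+b)/2\ge\frac65|X|$ edges. So at most $\frac35|X|$ edges leave $X$. Hence $|X|>\eta n$, and $|F|>\eta n/4$.

Choose $\lfloor\frac4\eta\ln m\rfloor+1$ vertices independently and uniformly at random. They miss a given fort with probability less than $1/m$. So some choice meets all $m$ forts, and we place the PMUs there. ∎

On these graphs, certifying any fixed positive fraction of $\gamma$ takes $2^{\Omega(n)}$ forts. By Corollary 2, certifying any fixed fraction below one takes only $n^{O(\log\log n)}$ FPS constraints.

Lucci et al. observed that the fort model deteriorates in the presence of capacities. This can be proved already on trees, where $\gamma_2=\gamma$ by Corollary 1.

**Proposition 8.**

1. *If $G$ is a tree and $k$ is at least its maximum degree, some family of $\gamma$ forts has value $\gamma$.*
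2. *For all $k\ge1$ and $r\ge2$, there is a tree with $r(k+2)+1$ vertices and $V_P=V$ on which every family of value $\gamma$ has at least $(k+1)^r$ forts.*

*Proof.* For the first part, $\gamma$ is the minimum size of a set meeting $N[F]$ for every minimal fort $F$. Each such $N[F]$ induces a subtree, because the part of $F$ in any component of $G[N[F]]$ is itself a fort. For subtrees of a tree, the minimum size of a transversal equals the maximum number of disjoint members (Gyárfás and Lehel, 1970). So there are $\gamma$ forts with disjoint closed neighborhoods, and they have value $\gamma$.

For the second part, join a center $c$ to vertices $u_1,\dots,u_r$, and attach $k+1$ leaves to each $u_i$. Call $u_i$ together with its leaves a *branch*. For each choice $\sigma$ of one leaf per branch, let $F_\sigma$ consist of $c$ and the chosen leaves. This set is a fort. It contains no other fort, since the condition at $u_i$ requires both or neither of $c$ and the chosen leaf.

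Any two leaves of a branch form a fort. So in a feasible function, each branch contains a PMU and has at most one undominated leaf. Suppose that there are exactly $r$ PMUs. The PMU in branch $i$ dominates at most $k$ of the $k+2$ neighbors of $u_i$, so it dominates exactly $k$ leaves and does not dominate $c$. Then some $F_\sigma$ has no dominated vertex, a contradiction. Hence $\gamma>r$.

Given $\sigma$, place a PMU at each $u_i$ and let it dominate the $k$ leaves not chosen. The undominated set is exactly $F_\sigma$. Thus any family that omits $F_\sigma$ has value at most $r$, and a family of value $\gamma$ contains all $(k+1)^r$ forts $F_\sigma$. ∎

## 7 Conclusions and future work

Small FPSs determine the optimum of CPDS up to a small fraction of the number of zero-injection vertices. On planar networks, the size needed for a given fraction does not depend on the network, and the rate of convergence changes between degree three and degree four. On $\mathcal O$-free graphs, size two is exact.

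Some gaps remain. The planar bounds differ by a factor of order $(\log\log\ell)^2$, and the general bounds by a factor of order $\log\log(z/\ell)$. The planar lower bounds are proved only for $k\ge2$, so the best constants in Proposition 2 for $k\in\{0,1\}$ are open.

Our results concern integer optima and numbers of constraints, and do not bound running times. They do suggest separating shortest cycles first, and repairing intermediate solutions as in Section 3 to obtain feasible ones. It would be interesting to test both ideas on benchmark networks.

## References

Abiad, A., Ghasemi Nezhad, S. (2026). Fort abundance in zero forcing. arXiv:2609.11754.

Barioli, F., Barrett, W., Fallat, S. M., Hall, H. T., Hogben, L., Shader, B., van den Driessche, P., van der Holst, H. (2013). Parameters related to tree-width, zero forcing, and maximum nullity of a graph. *J. Graph Theory*, 72, 146–177.

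Becker, P., Cameron, T. R., Hanely, D., Ong, B., Previte, J. P. (2024). On the number of minimal forts of a graph. arXiv:2404.05963.

Bläsius, T., Göttlicher, M. (2024). An efficient algorithm for power dominating set. *Algorithmica*, 87, 344–376.

Bozeman, C., Brimkov, B., Erickson, C., Ferrero, D., Flagg, M., Hogben, L. (2019). Restricted power domination and zero forcing problems. *J. Comb. Optim.*, 37, 935–956.

Brueni, D. J., Heath, L. S. (2005). The PMU placement problem. *SIAM J. Discrete Math.*, 19, 744–761.

Cameron, B., Janssen, J., Mathew, R., Zhang, Z. (2024). An approximation algorithm for zero forcing. arXiv:2402.08866.

Dreyer, S., Pinlou, A., Valicov, P. (2026). Feedback vertex sets of planar digraphs with fixed digirth. arXiv:2605.12279.

Farber, M. (1983). Characterizations of strongly chordal graphs. *Discrete Math.*, 43, 173–189.

Gallai, T. (1962). Graphen mit triangulierbaren ungeraden Vielecken. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 7, 3–36.

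Golumbic, M. C., Hirst, T., Lewenstein, M. (2001). Uniquely restricted matchings. *Algorithmica*, 31, 139–154.

Gyárfás, A., Lehel, J. (1970). A Helly-type problem in trees. In *Combinatorial Theory and its Applications II*, North-Holland, 571–584.

Haynes, T. W., Hedetniemi, S. M., Hedetniemi, S. T., Henning, M. A. (2002). Domination in graphs applied to electric power networks. *SIAM J. Discrete Math.*, 15, 519–529.

Hoory, S., Linial, N., Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 439–561.

Lipton, R. J., Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.*, 9, 615–627.

Lucchesi, C. L., Younger, D. H. (1978). A minimax theorem for directed graphs. *J. London Math. Soc.*, 17, 369–374.

Lucci, M., Delle Donne, D., Escalante, M. (2026). Capacitated power dominating set problem: a solution approach based on forbidden propagation sets. arXiv:2605.18533.

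McKee, T. A. (2017). The graphs that Dahlhaus called "good generalized strongly chordal". *Bull. Inst. Combin. Appl.*, 80.

Morgenstern, M. (1994). Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Combin. Theory Ser. B*, 62, 44–62.

Seymour, P. D. (1995). Packing directed circuits fractionally. *Combinatorica*, 15, 281–288.

Smith, L. A., Hicks, I. V. (2020). Optimal sensor placement in power grids: power domination, set covering, and the neighborhoods of zero forcing forts. arXiv:2006.03460.

Sun, H. (2023). A constant factor approximation for directed feedback vertex set in graphs of bounded genus. arXiv:2311.01026.
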